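\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\title{The Sample Size Threshold of the Recency Weighted Sampling Dynamic in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many past interactions players must observe for equilibrium to become a convention. Players follow the Recency Weighted Sampler of Aurell and Karreskog and best reply to $k$ records drawn from a geometrically weighted history. For zero-sum games with $m$ strategies we show that the required sample size is of order $m$, although $k$ of order $\log m$ estimates every payoff accurately and suffices in potential games. With long memory and rare mistakes, the invariant distribution of every zero-sum game concentrates on states whose equilibrium gap is $O(\sqrt{m/k})$. Periodic orbits of the mean process attain this rate. If $k$ is below a constant fraction of $m$, there are zero-sum games whose invariant distribution stays a fixed distance from all Nash equilibria and all rest points. The zero-sum case of a conjecture of Aurell and Karreskog thus fails for small samples and holds approximately for large ones.
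\medskip\\
\textbf{JEL:} C72, C73\\
\textbf{Keywords:} Learning in games, stochastic stability, sampling best reply, recency, zero-sum games, sample size
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

People who face a strategic situation only once often prepare by looking at a few precedents. A bidder asks what was offered in some recent sales, and a litigant reads some recent cases. Their own choices then become precedents for others. If the interests of the two sides are opposed, a stable convention will typically be mixed, and no single precedent describes it. This paper asks how many precedents each player has to see for such a convention to form.

We work with the \emph{Recency Weighted Sampler} (RWS) of \citet{AK}. In every period two new players each draw $k$ records of the other role's past actions and best reply to them. The chance of drawing a record falls geometrically with its age. Aurell and Karreskog introduced this process because the finite memory model of \citet{Young} cycles even in Matching Pennies. They obtained concentration near the mixed equilibrium in $2\times2$ games, and conjectured that this extends to zero-sum games, potential games and other classes in which smooth fictitious play converges.

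There is a natural guess for the sample size that the extension requires. In a game with $m$ strategies, a sample of order $\log m$ estimates all expected payoffs at once. Players with such samples choose almost optimally, and every rest point of their behavior is almost an equilibrium. Since exact best reply dynamics converge in zero-sum games, one may expect logarithmic samples to be enough.

The guess is right for potential games. For zero-sum games it is wrong by an exponential factor: the sample size must be \emph{linear} in $m$, and a linear sample size suffices. The reason is dynamic. A sampler does not notice a change in the use of an action until that action has gained weight of order $1/k$ in the record. Each adjustment therefore comes slightly late, and a game with $m$ strategies can string together $m$ such delays. If $m$ is a large multiple of $k$, the delays can sustain a cycle far from equilibrium, and the cycle can be more stable than the equilibrium itself.

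\subsection{Related Literature}

Sampling from a social history goes back to \citet{Young}. \citet{KY} study sampling from an unweighted, growing history in $2\times2$ games. Without mistakes, the mean process of the RWS is the two-population form of the sampling best response dynamic of \citet{OST}, whose rest points are sampling equilibria in the sense of \citet{OR}. Recent work in this line includes \citet{Osawa}, who combines sampling with logit choice. The emphasis there is on the location, stability and selection of rest points. Our results show that rest points can be a poor guide to long-run behavior even in zero-sum games.

Fictitious play converges in zero-sum games \citep{Robinson}, as do the best reply dynamic \citep{HSo} and smooth fictitious play \citep{HSa}. Aurell and Karreskog proposed adapting the Lyapunov argument of the last paper. That argument uses payoff shocks with a fixed distribution, whereas the distribution of sampling errors moves with the state. For a fixed game and $k\to\infty$, one can instead regard the RWS as a perturbation of the best reply dynamic and apply \citet{BHS} or \citet{RS}. This gives qualitative convergence but does not say how $k$ must grow with the game. The size of the game matters greatly for fictitious play itself, which can be very slow \citep{DP,ALW}.

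That logarithmic samples approximate all payoffs is due to \citet{Althofer} and \citet{LMM}. Sampled fictitious play was analyzed in games of identical interests by \citet{LES}. The closest precedent for our upper bound is \citet{LT}, who prove that a Bernoulli sampled version of fictitious play has vanishing regret, with a bound polynomial in the number of actions. Like them, we use the insensitivity of a perturbed best reply to one extra observation; see also \citet{HHSY}. The square root potential in our proof is familiar from bandit problems \citep{AB}. Our bound concerns the current state of the process and has the optimal dependence on $m$.

On the negative side, \citet{HK} prove polynomial lower bounds on the running time of algorithms that solve zero-sum games with best reply oracles. Such bounds do not restrict where a process ends up given unlimited time. We know of no earlier result that determines the sample size needed in the long run. Our comparison of entry and exit probabilities follows the idea of \citet{Ellison}, and the cycle that we construct imitates that of \citet{Shapley}.

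\subsection{Summary and Outline}

Section~\ref{sec:model} defines the process and records what logarithmic samples achieve. Section~\ref{sec:results} states the results: concentration for large samples, its failure for small samples, and the exact rate for the mean process. Section~\ref{sec:concl} discusses their limits. All proofs are in the appendices.

\section{The Recency Weighted Sampler}\label{sec:model}

There are two roles, $i=1,2$, with finite strategy sets $S_i$ of size at most $m$, where $m\ge2$. The payoff matrix $A_i$ of role $i$ has its rows indexed by $S_i$ and its entries in $[-1,1]$. The game is \emph{zero-sum} if $A_2=-A_1^{T}$. The state space is $\square(S)=\Delta(S_1)\times\Delta(S_2)$, and $e_s$ is the unit vector of strategy $s$.

\subsection{The Sampling Best Reply}

In state $p=(p_1,p_2)$, the player in role $i$ draws $k$ actions independently from $p_{-i}$. If $N$ is the resulting vector of counts, she picks uniformly among the strategies $s$ that maximize $(A_iN)_s$. We write $\rho_i(p_{-i})\in\Delta(S_i)$ for the distribution of this choice, which is a polynomial in $p_{-i}$. With probability $\varepsilon$ she makes a mistake and plays uniformly on $S_i$ instead. Her action thus has the distribution
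\[
\rho_i^\varepsilon(p_{-i})=(1-\varepsilon)\rho_i(p_{-i})+\varepsilon\,\mathrm{unif}(S_i).
\]
Given the state, the two players act independently.

\subsection{The Dynamics of RWS}

Let $\beta\in(0,1)$ be the recency parameter. If $s_i(t)$ is the action of role $i$ in period $t$, then
\begin{equation}\label{eq:rws}
p_i(t+1)=\beta p_i(t)+(1-\beta)e_{s_i(t)}.
\end{equation}
This Markov chain has a compact state space and a weakly continuous kernel, so it has an invariant distribution $\mu^*_{\varepsilon,\beta}$. \citet{AK} prove uniqueness for $\varepsilon>0$ and $\beta>1-1/m$. Our statements hold for every invariant distribution, so we do not use this. The \emph{mean process} is
\begin{equation}\label{eq:mean}
\dot p_i=\rho_i^\varepsilon(p_{-i})-p_i,\qquad i=1,2.
\end{equation}

It is convenient to give each period the length $h=\log(1/\beta)$. Then \eqref{eq:rws} is obtained by solving $\dot p=u-p$, where $u$ equals the pair of unit vectors currently played. We call this solution the \emph{interpolated process}.

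\subsection{Distance to Equilibrium}

We measure the distance to equilibrium by the total gain from deviating,
\[
\gap(p)=\sum_{i=1}^2\Big(\max_{s\in S_i}(A_ip_{-i})_s-p_i\cdot A_ip_{-i}\Big).
\]
It vanishes exactly at Nash equilibria. In a zero-sum game it is the sum of the two best reply payoffs. Put
\[
\omega_n=\sqrt{2\log m/n}.
\]
The following benchmark is a consequence of standard estimates.

\begin{proposition}\label{prop:log}
In every game, each rest point of \eqref{eq:mean} has gap at most $2\omega_k+4\varepsilon$. If the game has an exact potential with values in $[-1,1]$, then
\[
\int\gap\,d\mu^*_{\varepsilon,\beta}\le 2\omega_k+4\varepsilon+4(1-\beta).
\]
\end{proposition}

\subsection{Convention Formation in a Bidding War}\label{sec:example}

An informal example shows why zero-sum games are different. Both players name a bid in $\{0,\dots,m-1\}$. The higher bid wins one unit from the opponent, and each player pays the other a very small fee proportional to her own bid. A sampler bids one more than the highest bid she has seen. A new bid appears in samples once its weight is about $1/k$. Starting from low bids, play therefore climbs by roughly $k$ steps per unit of time.

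During the climb, \emph{both} roles can beat nearly the whole record of the other. To the players, the game looks as if it had a positive sum. The climb lasts for a time of order $m/k$, which is negligible if $k\gg m$ and longer than the memory of the society if $k\ll m$. In this example it ends at the highest bid. We will link several bidding wars in a circle, so that each is forgotten before it is fought again.

\section{Main Results}\label{sec:results}

\subsection{Concentration for Large Samples}

The first theorem holds for all parameter values and initial histories, and does not require the equilibrium to be unique.

\begin{theorem}\label{thm:upper}
Let the game be zero-sum and put
\[
\bar g=2\varepsilon+\Big(9+\frac{4k(1-\beta)}{\beta}\Big)\sqrt{\frac mk}.
\]
For every initial state, every $t\ge0$ and every $\eta>0$,
\[
\Prob\big(\gap(p(t))>2\beta^t+\bar g+\eta\big)\le\exp\Big(-\frac{\eta^2}{4(1-\beta)}\Big).
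\]
The same bound holds for $\mu^*_{\varepsilon,\beta}(\gap>\bar g+\eta)$. Every solution of the mean process satisfies
\[
\gap(p(t))\le2e^{-t}+2\varepsilon+9\sqrt{m/k}.
\]
\end{theorem}

The exponent has the form that \citet{AK} found for $2\times2$ games. The theorem also bounds the waiting time. If $k$ and $1/(1-\beta)$ are both of order $m/\eta^2$ and $\varepsilon\le\eta$, then the gap is $O(\eta)$ with high probability after $O(m\eta^{-2}\log(1/\eta))$ periods.

\subsection{Failure of Concentration for Small Samples}

Theorem~\ref{thm:upper} is informative only when $k$ exceeds a multiple of $m$. Our main result is that this restriction cannot be removed.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$, $C_0$ and $k_0$ with the following property. For every $k\ge k_0$ there is a zero-sum game with at most $C_0k$ strategies per role such that
\[
\lim_{\beta\to1}\ \inf_{0<\varepsilon\le k^{-2}}\ \mu^*_{\varepsilon,\beta}(\gap\ge c_0)=1.
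\]
\end{theorem}

The convergence is uniform in $\varepsilon$, so the order of the small-error and long-memory limits is immaterial. By Proposition~\ref{prop:log}, all rest points of these games have gap $O(\sqrt{\log k/k})$. For large $k$ the invariant distribution therefore avoids a neighbourhood of every rest point and every Nash equilibrium. This disproves the conjectured extension of the $2\times2$ result to zero-sum games.

To combine the two theorems, say that $k$ \emph{attains accuracy $\eta$} in a game if
\[
\lim_{\beta\to1}\limsup_{\varepsilon\to0}\mu^*_{\varepsilon,\beta}(\gap>\eta)=0.
\]
Let $k^*(m,\eta)$ be the least sample size such that it and all larger ones attain accuracy $\eta$ in every zero-sum game with at most $m$ strategies per role.

\begin{corollary}
For $0<\eta<\min\{c_0,1\}$ and all large $m$,
\[
m/C_0\le k^*(m,\eta)\le 82\,m/\eta^2 .
\]
\end{corollary}

\subsection{The Exact Rate for the Mean Process}

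For the mean process, the bound of Theorem~\ref{thm:upper} has the correct order in both $m$ and $k$.

\begin{theorem}\label{thm:wave}
There are absolute constants $c_1>0$, $C_1$ and $m_1$ such that, for every $m\ge m_1$, some $m\times m$ zero-sum game with payoffs in $\{-1,0,1\}$ has the following property. For every $k\ge C_1m$, the mean process with $\varepsilon=0$ has a nonconstant periodic orbit on which
\[
\gap(p(t))\ge c_1\sqrt{m/k}\qquad\text{for all }t.
\]
\end{theorem}

When $k<C_1m$, we can apply the theorem with $\lfloor k/C_1\rfloor$ strategies. Hence, for all large $m$ and $k$, the worst long-run gap of the error-free mean process over zero-sum games and initial states is of order
\[
\min\{1,\sqrt{m/k}\}.
\]
The game in Theorem~\ref{thm:wave} is a version of Rock Paper Scissors and does not depend on $k$. So even in a fixed zero-sum game, a large sample need not give the mean process a strict Lyapunov function.

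\subsection{Fixed Sample Sizes}

If $k$ is fixed and the game may be large, the zero-sum property places no restriction on behavior at all.

\begin{proposition}\label{prop:universal}
For every finite two-player game $G$ and every $k$, there is a zero-sum game with strategy sets $S_i\times T$, where $|T|=O(k^22^k)$, in which the $S$-marginal of the RWS is exactly the RWS of $G$, for all $\beta$ and $\varepsilon$. If every sample has a unique best reply in $G$, this holds on an open set of zero-sum games.
\end{proposition}

\section{Conclusions and Outlook}\label{sec:concl}

Recency weighting leads to approximate equilibrium conventions in all zero-sum games, provided that players observe a number of precedents proportional to the number of strategies. Accurate individual decisions need only logarithmically many. In potential games the two requirements coincide, and in zero-sum games they are exponentially far apart.

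Our lower bounds concern worst cases, and their constants are very small. The games of Theorem~\ref{thm:lower} contain payoff ties, which let the process leave the equilibrium without making mistakes. We do not know whether the orbits of Theorem~\ref{thm:wave} are stable. Thus we have determined the dependence of $k^*(m,\eta)$ on $m$, but its sharp dependence on $\eta$ is established only for the mean process. We have also not treated the supermodular and evolutionarily stable cases of the conjecture of \citet{AK}. It would be useful to know which economically relevant zero-sum games need fewer observations than the worst case.

\appendix

\section{Concentration Around Equilibrium}

Auxiliary symbols are local to each appendix, except for those introduced in the next subsection.

\subsection{The Effect of One Observation}

Fix a role with payoff matrix $A$, and let $q$ be the state of the other role. Let $N^n$ be the count vector of $n$ draws from $q$. Write $b(N)$ for a uniformly chosen best reply to $N$, and $\rho^n$ for the distribution of $b(N^n)$, so that $\rho^k=\rho$. Define
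\begin{gather*}
M(y)=\max_s(Ay)_s,\qquad \Phi_n(q)=\frac1n\E M(N^n),\\
D^n_j(q)=\E\big[M(N^{n-1}+e_j)-M(N^{n-1})\big].
\end{gather*}
The multinomial formula gives, for any function $f$ and any absolutely continuous path $q(t)$ in the simplex,
\begin{align}
\frac d{dt}\E f(N^n)&=n\sum_j\dot q_j\,\E f(N^{n-1}+e_j),\label{eq:deriv}\\
nq_j\,\E f(N^{n-1}+e_j)&=\E\big[N^n_jf(N^n)\big].\label{eq:bias}
\end{align}

\begin{lemma}\label{lem:sample}
The following hold, with $n\ge2$ in \textup{(b)}.
\begin{enumerate}
\item[\textup{(a)}] $M(q)\le\Phi_n(q)\le M(q)+\omega_n$ and $\rho^n\cdot Aq\ge M(q)-\omega_n$.
\item[\textup{(b)}] $\rho^{n-1}\cdot Ae_j\le D^n_j\le\rho^n\cdot Ae_j+(nq_j)^{-1/2}$ and $|q\cdot D^n-M(q)|\le\omega_{n-1}$.
\item[\textup{(c)}] If $\dot q=u-q$, then $\dot\Phi_n=(u-q)\cdot D^n$. If also $u=e_j$, then $|\frac d{dt}\rho^n\cdot Ae_j|\le\sqrt{n/q_j}$.
\end{enumerate}
\end{lemma}

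\begin{proof}
By Hoeffding's lemma, $Z=\max_s(A(N^n/n-q))_s$ has mean at most $\omega_n$. Jensen's inequality gives $\Phi_n\ge M(q)$, and
\[
M(N^n)/n\le(Aq)_{b(N^n)}+Z\le M(q)+Z.
\]
Taking expectations proves (a).

For every count vector $N$,
\[
A_{b(N),j}\le M(N+e_j)-M(N)\le A_{b(N+e_j),j}.
\]
The left inequality gives the lower bound on $D_j^n$, and with (a) the lower bound on $q\cdot D^n$. The right one and \eqref{eq:bias} give $nq_jD^n_j\le\E[N^n_jA_{b(N^n),j}]$. Summing over $j$ yields $q\cdot D^n\le\Phi_n\le M(q)+\omega_{n-1}$. The upper bound on $D^n_j$ follows from
\begin{equation}\label{eq:l1}
\E\big|N^n_j/(nq_j)-1\big|\le(nq_j)^{-1/2}.
\end{equation}

The first claim in (c) is \eqref{eq:deriv}. If $u=e_j$, then \eqref{eq:deriv} and \eqref{eq:bias} give
\[
\frac d{dt}\E f(N^n)=n\,\E\big[(N_j^n/(nq_j)-1)f(N^n)\big],
\]
and we apply \eqref{eq:l1} again.
\end{proof}

In particular, along $\dot q=u-q$ and for $k\ge2$,
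\begin{equation}\label{eq:energy}
\dot\Phi_k+\Phi_k\le\rho(q)\cdot Au+\sum_j\frac{u_j}{\sqrt{kq_j}}+2\omega_{k-1}.
\end{equation}
Since $\log m\le m/e$, we also have $4\omega_{k-1}\le5\sqrt{m/k}$.

\subsection{Proof of Proposition~\ref{prop:log}}

By Lemma~\ref{lem:sample}(a),
\begin{equation}\label{eq:gain}
\sum_i(\rho_i^\varepsilon-p_i)\cdot A_ip_{-i}\ge\gap(p)-2\omega_k-4\varepsilon.
\end{equation}
The left side vanishes at a rest point. If $P$ is a potential matrix, the expected change of $p_1\cdot Pp_2$ in one period is $1-\beta$ times the left side of \eqref{eq:gain}, plus a term of absolute value at most $4(1-\beta)^2$. This expected change integrates to zero under an invariant distribution. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The gap of a zero-sum game is at most $2$, so we may assume $k\ge2$. The middle term in \eqref{eq:energy} is large when a rarely used strategy is played. We offset it with $R(q)=\sum_j\sqrt{q_j}\in[1,\sqrt m]$, which satisfies
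\begin{equation}\label{eq:root}
\dot R+R\ge\frac12\sum_j\frac{u_j}{\sqrt{q_j}}.
\end{equation}

Consider a period in which the other role plays $j$, and follow the interpolated process from $q=q(0)$ to $q'=q(h)$. By Lemma~\ref{lem:sample}(c), for $0\le t\le h$,
\[
\rho(q(t))\cdot Ae_j\le\rho(q)\cdot Ae_j+\sqrt k\int_0^hq_j(r)^{-1/2}\,dr.
\]
The integral is finite even if $q_j(0)=0$. Multiplying \eqref{eq:energy} by $e^t$ and integrating gives
\begin{multline*}
e^h\Phi_k(q')-\Phi_k(q)\le(e^h-1)\big(\rho(q)\cdot Ae_j+2\omega_{k-1}\big)\\
+\big(k^{-1/2}+(e^h-1)\sqrt k\big)\int_0^he^tq_j(t)^{-1/2}\,dt.
\end{multline*}
By \eqref{eq:root}, the last integral is at most $2(e^hR(q')-R(q))$. Put
\[
\lambda=\frac2{\sqrt k}\Big(1+\frac{k(1-\beta)}\beta\Big),\qquad
W(p)=\sum_i\big(\Phi_{k,i}(p_{-i})-\lambda R(p_{-i})\big),
\]
where $\Phi_{k,i}$ is the function $\Phi_k$ of role $i$. We have shown that, along every realization,
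\begin{equation}\label{eq:contract}
W(p(t+1))\le\beta W(p(t))+(1-\beta)(\xi_t+4\omega_{k-1}),
\end{equation}
where $\xi_t=\sum_i\rho_i(p_{-i}(t))\cdot A_ie_{s_{-i}(t)}$.

The zero-sum property gives $\sum_i\rho_i\cdot A_i\rho_{-i}=0$. Hence the conditional mean $\bar\xi_t$ of $\xi_t$ is at most $2\varepsilon$. Moreover, $W\le2$ and $\gap\le W+2\lambda\sqrt m$. Iterating \eqref{eq:contract},
\[
\gap(p(t))\le2\beta^t+\bar g+(1-\beta)\sum_{n<t}\beta^{t-1-n}(\xi_n-\bar\xi_n).
\]
Each $\xi_n$ is a sum of two conditionally independent variables in $[-1,1]$, so the conditional mean of $e^{\theta(\xi_n-\bar\xi_n)}$ is at most $e^{\theta^2}$. The squared weights in the last sum add up to at most $1-\beta$. Chernoff's bound gives the first claim. Starting from $\mu^*_{\varepsilon,\beta}$ and letting $t\to\infty$ gives the second.

For the mean process take $\lambda=2/\sqrt k$. On interior solutions, \eqref{eq:energy} and \eqref{eq:root} give $\dot W+W\le2\varepsilon+4\omega_{k-1}$, which implies the last claim. Boundary initial states follow by continuity. \qed

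\section{A Cycle That Is More Stable Than Equilibrium}

\subsection{The Game}

We choose absolute constants in the following order. Let
\[
\gamma=1.005,\quad \alpha=10^{-3},\quad v=\alpha/20,\quad J=22/v,\quad B=e^{20e/v},\quad K=55B,
\]
and $\delta=\alpha/(200K)$. Choose an integer $Q\ge5$ with $20^{2-Q}\le10\delta$. Choose $0<\zeta\le10^{-4}$ so small that $L=\lceil16/\zeta\rceil$ satisfies
\begin{equation}\label{eq:zeta}
130\,\zeta\log(4L)\le\delta/20.
\end{equation}
Throughout this appendix, $k$ is large in terms of these constants, $\varepsilon\le k^{-2}$, and $h$ is small in terms of $k$.

Both roles have the same strategies:
\begin{itemize}
\item pairs $(c,b)$ of a \emph{contest} $c\in\mathbb Z_Q$ and a \emph{bid} $b\in\{0,\dots,Jk+1\}$;
\item $L$ identical \emph{abstentions};
\item one further strategy $\dagger$, the \emph{bait}.
\end{itemize}
The fee of $(c,b)$ is $f(c,b)=\zeta+2b/(Jk)$, and the other strategies have fee zero. Let $g$ be the antisymmetric function with
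\begin{gather*}
g((c,b),(c,b'))=\sgn(b-b'),\\
g((c+1,b),(c,b'))=\gamma,\qquad g((0,b),\dagger)=\gamma,
\end{gather*}
and with value zero wherever it is not determined by these rules. The payoff of $s$ against $s'$ is
\[
\tfrac14\big(g(s,s')-f(s)+f(s')\big)\in[-1,1].
\]
This is a zero-sum game with $O(k)$ strategies. Best replies to $q$ maximize the \emph{score} $\sum_{s'}g(s,s')q_{s'}-f(s)$.

An abstention earns at least $\zeta/4$ against each contest strategy and zero against all others. Thus
\begin{equation}\label{eq:gapcontest}
\gap(p)\ge\tfrac\zeta4\times(\text{total weight of the two roles on contests}).
\end{equation}
If the bait is a best reply to a sample, then so are all abstentions. Hence
\begin{equation}\label{eq:bait}
\rho_\dagger(q)\le1/L\le\zeta/16\qquad\text{for all }q.
\end{equation}
We call all strategies other than abstentions \emph{active}. Let $\mathcal N$ be the set of states in which each role has active weight at most $\zeta/4$. The main task is to show that $\mathcal N$ has vanishing invariant measure.

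\subsection{Paths with Small Defect}

\begin{definition}
A \emph{$\kappa$-path} on $[0,T]$ is a solution of $\dot p=u-p$, with $u(t)\in\square(S)$ measurable, whose \emph{defect} $d_{i,s}=(u_{i,s}-2\rho_{i,s}(p_{-i}))_+$ satisfies
\[
\int_0^T\sum_{i,s}d_{i,s}\,dt\le\kappa.
\]
\end{definition}

\begin{lemma}\label{lem:paths}
Fix $k$ and $T,\kappa,\eta>0$. There is a constant $C$ such that the following holds for all small $h$, all $\varepsilon\le\kappa/(16T)$ and all initial states. With probability at least $1-Ce^{-\kappa/(2h)}$, the interpolated process stays within $\eta$ on $[0,T]$ of a $\kappa$-path with the same initial state.
\end{lemma}

\begin{proof}
Divide the periods that meet $[0,T]$ into $n$ consecutive blocks of length at most $2T/n$. For each triple of a block, a role and a strategy, let $X$ count the corresponding plays, and let $Y$ be the sum of their conditional probabilities.

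For a fixed set $E$ of triples we have $\E\exp\sum_E(X-2Y)\le1$. This follows period by period from $1+(e-1)x\le e^{2x}$ and the conditional independence of the roles. A union bound over $E$ shows that
\[
h\sum(X-2Y)_+\le\kappa/2
\]
except with probability $2^{2mn}e^{-\kappa/(2h)}$.

Now replace $u$ by its average on each block. This moves the path by $O(1/n)$. As $\rho$ is Lipschitz, the new path has total defect at most $\kappa/2+4\varepsilon(T+h)+O(1/n)$. Fix $n$ large.
\end{proof}

\subsection{Bids Rise Slowly}

The next lemma is the rigorous form of the bidding war in Section~\ref{sec:example}. It must allow for some stray weight on high bids, which may be much larger than $1/k$ and so appear in every sample. The fees make it unprofitable to chase those bids.

\begin{lemma}\label{lem:bids}
Consider a path as above and a contest $c$. Suppose that the total defect, plus the initial weight of both roles on $c$, is at most $\kappa$. Then at each time $t$, and for $q=p_1(t)$ or $q=p_2(t)$,
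\[
\max_b\Big[\sum_{b'}\sgn(b-b')q_{(c,b')}-\frac{2b}{Jk}\Big]\ge\sum_{b'}q_{(c,b')}-vt-K\Big(\kappa+\frac1k\Big).
\]
\end{lemma}

\begin{proof}
We omit $c$ from the notation and write, for example, $q[z,b)$ for the weight of the bids in an interval.

\textit{Step 1. The probability of a bid.}
Raising the bid from $b$ to $b+1$ changes its total score against a sample by $N_b+N_{b+1}-2/J$. The highest bid is strictly worse than bid $0$. So if $b\ge1$ is a best reply, then $N_b=0$ and $N_{b-1}\ge1$. Comparison with any bid $z<b$ also gives $N[z,b)\ge(b-z)/J$. By \eqref{eq:bias} and Chernoff's bound,
\begin{equation}\label{eq:bidprob}
\rho_b(q)\le kq_{b-1}\min\Big\{1,\exp\Big(1-\frac{b-z}J+2kq[z,b)\Big)\Big\}.
\end{equation}

\textit{Step 2. A moving barrier.}
Let $y_b(t)$ and $d_b(t)$ be the weight and the defect of bid $b$, summed over the roles. Put $\nu_b=y_b(0)+\int d_b\,dt$ and $V=vJk/2=11k$. For integers $j\ge0$ define
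\[
\psi_j=\sum_{b\le j}\nu_be^{(b-j)/2}+\frac2Vje^{-j/2},\qquad H(j)=j-8BJk\,\psi[0,j].
\]
The sum $|\psi|$ of all $\psi_j$ is at most $3(\kappa+1/k)$. Let
\[
z(t)=\max\{j:H(j)\le Vt\}.
\]
This is a nondecreasing, right continuous step function. Since $H(0)\le0$ and $H(j+1)\le H(j)+1$, it keeps each value for a time at most $1/V$, and
\begin{equation}\label{eq:barrier}
\lfloor Vt\rfloor\le z(t)\le Vt+8BJk|\psi|.
\end{equation}
For $j>z=z(t)$ we have $H(j)>H(z)$, that is,
\begin{equation}\label{eq:sparse}
Bk\,\psi(z,j]<\frac{j-z}{8J}.
\end{equation}

\textit{Step 3. Little weight crosses the barrier.}
We claim that at all times
\begin{equation}\label{eq:claim}
y(z(t),j]\le B\psi(z(t),j]\qquad\text{for all }j>z(t).
\end{equation}
By \eqref{eq:sparse}, the continuity of $y$ and the right continuity of $z$, it suffices to prove \eqref{eq:claim} at a time $t^*$ under the assumption that
\[
ky(z(t),j]\le\frac{j-z(t)}{4J}\qquad\text{for all }t<t^*\text{ and }j>z(t).
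\]
Put $\chi(r)=\min\{1,e^{1-r/(2J)}\}$. Use \eqref{eq:bidprob} with the comparison bid $z(t)+1$ when $j>z(t)$, and with the minimum bounded by $1$ otherwise. For almost all $t<t^*$ this gives
\[
\dot y_{j+1}\le2k\chi(j-z(t))\,y_j+d_{j+1},\qquad \dot y_0\le2.
\]
Write $z^*=z(t^*)$, fix $j^*>z^*$, and define
\[
\phi_j(t)=\mathbf 1_{j\le j^*}\min\{1,e^{j-z^*-1}\}\exp\Big(2ek\int_t^{t^*}\chi(j-z(r))\,dr\Big).
\]
Since $\phi_{j+1}\le e\phi_j$ and $\dot\phi_j=-2ek\chi(j-z(t))\phi_j$, we obtain
\begin{equation}\label{eq:dual}
\frac d{dt}\sum_j\phi_jy_j\le2\phi_0+\sum_j\phi_jd_j .
\end{equation}
The integral in $\phi_j$ is at most $((z^*-j)_++5J)/V$, because $\sum_{r\ge0}\chi(r)\le5J$. As $2ek/V\le1/2$, it follows that
\[
\phi_j\le B\min\{1,e^{(j-z^*-1)/2}\}.
\]
Integrate \eqref{eq:dual} and use $t^*\le(z^*+1)/V$. At time $t^*$,
\[
y(z^*,j^*]\le B\sum_{b\le j^*}\nu_b\min\{1,e^{(b-z^*-1)/2}\}+2Bt^*e^{-(z^*+1)/2}\le B\psi(z^*,j^*].
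\]
This proves \eqref{eq:claim}.

\textit{Step 4. A winning bid.}
The bid $z(t)+1$ beats all but a weight $B|\psi|$ of the contest. By \eqref{eq:barrier}, its fee exceeds that of bid $0$ by at most $vt+16B|\psi|+2/(Jk)$. The total loss is at most
\[
vt+18B|\psi|+1/k\le vt+K(\kappa+1/k).
\]
If $z(t)+1$ is not an available bid, this bound exceeds $2$, and bid $0$ satisfies the lemma.
\end{proof}

\subsection{From One Contest to the Next}

The cycle starts with a small active weight and then grows, so we measure weights relative to a scale $x\in[50\zeta,1]$. For either role, let $w_c$ be its weight on contest $c$ divided by $x$. For bookkeeping we add the weight of the bait to that of contest $-1$, although the bait is not a strategy of that contest. Let $\mathcal C(c,x)$ be the set of states in which both roles satisfy
\[
0.9\le w_c\le1.1,\qquad w_{c-r}\le20^{-r}+10\delta\quad(1\le r<Q).
\]

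\begin{lemma}\label{lem:stage}
Let $x_0\in[50\zeta,1]$ and $x(t)=1-(1-x_0)e^{-t}$. For every $\delta x_0$-path on $[0,10]$ that starts in $\mathcal C(c,x_0)$, there is a time $t^*<9$ at which, relative to the scale $x(t^*)$, both roles satisfy
\[
0.95\le w_{c+1}\le1,\qquad w_{c+1-r}\le\tfrac12(20^{-r}+10\delta)\quad(1\le r<Q).
\]
Up to time $t^*$, both roles have active weight at least $\zeta$.
\end{lemma}

\begin{proof}
Change time to $\theta=\int_0^tdr/x(r)$. Then $t\le\theta$ and $t/x(t)\le\theta$. Since $\dot x=1-x$, the relative weights satisfy
\[
dw_{c'}/d\theta=u_{c'}-w_{c'},
\]
where $u_{c'}$ is the total rate of play of the strategies counted in $w_{c'}$.

Call a strategy \emph{bad} if its score is more than $\alpha x(t)$ below the best score. By Hoeffding's inequality, $\rho$ gives the bad strategies probability at most $m\exp(-k\alpha^2\zeta^2/9)$, which tends to zero as $k\to\infty$. The total play of bad strategies is thus at most $2\delta x_0$ in the time $t$, and at most $2\delta$ in the time $\theta$.

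Let $\theta^*$ be the first time at which some role has $w_c=0.01$, or $10$ if this is earlier. Note that $\theta^*\ge\log90$, and that $w_c\le1.1$ and $w_{c+1}\le1$ throughout.

\textit{Step 1. Only contests $c$ and $c+1$ are played.}
Consider times before $\theta^*$ at which the accumulated play outside these two contests is at most $3\delta$. For both roles we then have
\[
w_c+w_{c+1}\ge1-0.1e^{-\theta}-3\delta\ge0.89,\qquad w_{c+2}\le23\delta,
\]
and $w_{c'}\le0.06e^{-\theta}+3\delta$ for $c'\notin\{c,c+1\}$. If $c+1=-1$, the bait contributes at most $23\delta$ to $w_{c+1}$.

Add $\zeta$ to all scores of a role and divide them by $x(t)$. Let $w$ denote the relative weights of its opponent. A strategy in contest $c'$ then scores at most $w_{c'}+\gamma w_{c'-1}$. Abstentions and the bait score at most $0.02$. Apply Lemma~\ref{lem:bids} to contest $c+1$ with $\kappa=41\delta x_0$. Some strategy in that contest scores at least
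\begin{equation}\label{eq:next}
w_{c+1}+\gamma w_c-47\delta-10v-K\Big(41\delta+\frac1{kx_0}\Big)\ge w_{c+1}+\gamma w_c-\alpha .
\end{equation}
Every strategy in contest $c+2$ falls short of this by at least
\[
\gamma w_c-0.005\,w_{c+1}-2\alpha>\alpha.
\]
All other strategies outside $c$ and $c+1$ score at most $0.13$. So every strategy outside these two contests is bad. Their accumulated play is at most $2\delta$ and never reaches $3\delta$. The estimates above therefore hold up to $\theta^*$.

\textit{Step 2. Both roles move on.}
By \eqref{eq:next}, contest $c$ falls short of the best score by at least
\[
w_{c+1}+0.005\,w_c-\gamma(0.06e^{-\theta}+3\delta)-\alpha.
\]
This exceeds $\alpha$ if $\theta\ge4$. It also does so if the opponent has $w_c\le1/2$. The first case gives $w_c\le1.1e^{4-\theta}+2\delta$ for $4\le\theta\le\theta^*$, so $\theta^*<9$.

The role with $w_c=0.01$ at time $\theta^*$ had $w_c\le1/2$ during the preceding time $\log50$. Contest $c$ was bad for the other role during that time. Hence, at $\theta^*$, both roles have
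\[
w_c\le1.1/50+2\delta\le1/40,\qquad w_{c+1}\ge0.95.
\]
Each remaining relative weight has been multiplied by at most $1/90$ and increased by at most $2\delta$. This gives the other inequalities. Finally, the active weights never fall below $0.89x_0\ge\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

All estimates below are uniform in $\varepsilon\le k^{-2}$. Put $x_0=1-e^{-60\zeta}\ge50\zeta$.

\medskip\noindent\textit{Step 1. The cycle lasts a long time.}
Start the process in $\mathcal C(0,x_0)$, and use the scale $x(t)$ of Lemma~\ref{lem:stage}. A stage that begins in $\mathcal C(c,x(t))$ ends at the first later period at which the state is in $\mathcal C(c+1,\cdot)$, with the scale of that period. It \emph{succeeds} if it ends within time $10$ and without a visit to $\mathcal N$.

The conclusion of Lemma~\ref{lem:stage} leaves room for a small uniform error. By Lemma~\ref{lem:paths}, each stage fails with conditional probability at most $Ce^{-\delta\zeta/(2h)}$. Once $x(t)\ge1/2$, this improves to $Ce^{-\delta/(4h)}$. Each stage takes at least one period, so only $O(1/h)$ stages begin with $x(t)<1/2$. Thus, with probability tending to one, the process avoids $\mathcal N$ for at least
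\[
n_1=\lceil e^{\delta/(5h)}\rceil
\]
periods.

\medskip\noindent\textit{Step 2. The cycle is easy to enter.}
We show that there is a number $n_0=O(1/h)$ such that, from any state in $\mathcal N$, the process is in $\mathcal C(0,x_0)$ after $n_0$ periods with probability at least $e^{-\delta/(10h)}$. The route has three parts.

\emph{(i) Old bids fade.} Wait for a time $2\log k$. A contest strategy can be a best reply only if at least a fraction $\zeta/\gamma$ of the sample is active. While the active weights are at most $\zeta/2$, this has probability at most $k^{-2}$. By \eqref{eq:bait}, the active weights along a $k^{-3/2}$-path from $\mathcal N$ therefore stay below $\zeta/4+k^{-3/2}$. At the end, each role has weight at most $3k^{-2}+k^{-3/2}$ on contests. By Lemma~\ref{lem:paths}, with probability at least $1/2$ each role ends with active weight at most $\zeta/2$ and contest weight at most $2k^{-3/2}$. Call the records of contest play that exist at this point \emph{old}.

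\emph{(ii) The bait is laid.} For a time $2\zeta$, prescribe that each role plays the bait if its bait weight is below $\zeta/\gamma$, and abstains otherwise. A sample contains an old record with probability $O(k^{-1/2})$. By the Berry--Esseen theorem, $\gamma N_\dagger<\zeta k$ has probability at least $1/2-o(1)$ as $k\to\infty$. If this holds and no old record is drawn, the best replies are exactly the abstentions and the bait. Each prescribed move thus has probability at least $1/(4L)$. Afterwards, both bait weights are $\zeta/\gamma+O(h)$.

\emph{(iii) The first bidding war.} Reset the clock. For $0\le t\le60\zeta$, prescribe that both roles play $(0,b)$ with $b=\lfloor kt\rfloor$. Apart from old records, each bid below $b$ then has weight between $0.9/k$ and $1.1/k$, and bid $b$ has weight at most $1.1/k$. The bait has weight $\zeta e^{-t}/\gamma+O(h)$.

With probability at least $0.05$, a sample contains no old record, no bid $b$, and exactly one bid $b-1$ if $b\ge1$. Condition on this event. The remaining draws are independent, and their probabilities change by a factor $1+O(1/k)$. Let $N_*$ be the number of draws from contest $0$. We check that $(0,b)$ is the unique best reply with conditional probability at least $0.3$.
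\begin{itemize}
\item It beats all higher bids in contest $0$, and all bids $b-r$ with $1\le r<J/2$. For $r\ge J/2$ it beats $b-r$ if more than $r/J$ draws lie strictly between these two bids. This fails with probability at most $e^{-r/10}$, and the sum over $r\ge J/2$ is below $0.01$.
\item Its total score is $\gamma N_\dagger+N_*-2b/J-\zeta k$. The mean is at least
\[
-\zeta kt+0.8b-2b/J-O(1)\ge-O(1),
\]
and the variance is of order $k$. By the Berry--Esseen theorem the score is positive with probability at least $0.4$. It then beats the abstentions, the bait, and all contests other than $0$ and $1$.
\item Its advantage over the best strategy in contest $1$ is
\[
\gamma N_\dagger-0.005N_*-2b/J.
\]
This has mean at least $\zeta k/2$, so it is positive with probability $1-o(1)$.
\end{itemize}
Each prescribed move again has probability at least $1/(4L)$. At the end, both roles have weight $x_0+O(h+k^{-3/2})$ on contest $0$, at most $\zeta$ on the bait, and $O(k^{-3/2})$ on other contests. The state is in $\mathcal C(0,x_0)$.

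Parts (ii) and (iii) prescribe at most $130\zeta/h$ moves. By \eqref{eq:zeta}, the route has probability at least $\frac12e^{-\delta/(20h)}\ge e^{-\delta/(10h)}$.

\medskip\noindent\textit{Step 3. The invariant measure of $\mathcal N$.}
Run the chain from $\mu^*_{\varepsilon,\beta}$. Let $E_t$ be the event that it is in $\mathcal N$ in period $t$ and outside $\mathcal N$ in all periods from $t+n_0$ to $t+n_0+n_1-1$. Steps 1 and 2 give
\[
\Prob(E_t)\ge\tfrac12e^{-\delta/(10h)}\mu^*_{\varepsilon,\beta}(\mathcal N).
\]
If two of the events $E_1,\dots,E_{n_1}$ occur, their indices differ by less than $n_0$. So at most $n_0$ of them occur, and taking expectations yields
\[
\mu^*_{\varepsilon,\beta}(\mathcal N)\le\frac{2n_0}{n_1}e^{\delta/(10h)}\le2n_0e^{-\delta/(10h)}\longrightarrow0.
\]

\medskip\noindent\textit{Step 4. The gap.}
By \eqref{eq:bait}, the bait is played with conditional probability at most $\zeta/16+\varepsilon$ in each period. Its stationary weight is therefore at most this number plus a weighted sum of martingale differences whose variance is at most $1-\beta$. With probability tending to one, both bait weights are at most $\zeta/8$ and the state is outside $\mathcal N$. Some role then has weight at least $\zeta/8$ on contests. By \eqref{eq:gapcontest}, the theorem holds with $c_0=\zeta^2/32$. \qed

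\section{Periodic Orbits of the Mean Process}

We prove Theorem~\ref{thm:wave} by finding a wave that travels around a circle of strategies. The delay that drives the wave is much shorter than the time it takes to switch between strategies. We detect this delay through Lemma~\ref{lem:sample}, which avoids computing the shape of the wave.

\subsection{The Game and the Trial Waves}

Fix $\nu=10^{-3}$ and a large absolute constant $\Gamma$. Let $m$ be large in terms of $\Gamma$, and let $k\ge\Gamma^6m/\nu^2$. Below, $c$ and $C$ are positive absolute constants that do not depend on $\Gamma$.

Choose an even integer $\ell\in[m/\Gamma^2,2m/\Gamma^2]$. Role 1 uses the even elements of $\mathbb Z_{2m}$, and role 2 the odd ones. The payoff of $i$ against $j$ is $a(i-j)$. Here $a(z)=\sgn z$ for odd $z$ with $|z|<\ell$, and $a(z)=0$ for all other $z\in(-m,m]$. We write the states of both roles as one vector $(p_j)_{j\in\mathbb Z_{2m}}$, and do the same for $u$ and $\rho$. The payoffs $F_i=\sum_ja(i-j)p_j$ satisfy
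\begin{equation}\label{eq:increment}
F_{j+1}-F_{j-1}=2p_j-p_{j-\ell}-p_{j+\ell}.
\end{equation}

Let $\mathcal U$ be the set of measurable, $2m$-periodic functions $U\ge0$ with
\[
\sum_{j\in\mathbb Z_{2m}\text{ even}}U(\theta-j)=1,\qquad
\int_{5/4\le|\theta|\le m}U\le\nu,\qquad \int_{-m}^0U=1.
\]
This set is convex and weak-$*$ compact. It contains the periodic extensions $U_+$ and $U_-$ of the indicators of $[-3/4,5/4)$ and $[-5/4,3/4)$.

Given $U\in\mathcal U$ and $\sigma\in[\Gamma^{1/2},\Gamma^3]$, put $\tau=\sigma/\sqrt{km}$, so that $\tau m\le\nu$. Let $P$ be the periodic solution of $P'=\tau(U-P)$. At time $t=\tau\theta$, set
\[
u_j=U(\theta-j),\qquad p_j=P(\theta-j).
\]
This is a periodic path in $\square(S)$ with $\dot p=u-p$. By symmetry, the response along it has the form $\rho_j=\widetilde U(\theta-j)$. We seek $U$ and $\sigma$ with $\widetilde U=U$.

\subsection{Localization of the Response}

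\begin{lemma}\label{lem:local}
Along every such path, $p_j\in[1/(2m),2/m]$ and
\[
\tau\ell/4\le\gap(p)\le4\tau\ell.
\]
Fix $\theta$ and a role. Let $X_i$ be the total payoff of its strategy $i$ against a sample of size $k$, and let $i_0$ be its strategy nearest to $\theta$. There is a $\lambda\in(0,1/2]$ such that
\begin{equation}\label{eq:mgf}
\sum_{i:\,|i-\theta|\ge9/8}\E e^{\lambda(X_i-X_{i_0})}\le e^{-c\sigma^2},
\end{equation}
where distances are measured on the circle.
\end{lemma}

\begin{proof}
The mean of $P$ is $1/m$, and its total increase over a period is at most $\tau\int U=2\tau$. So $|P-1/m|\le2\tau$. This gives the bounds on $p_j$. It also gives $|F_i|\le2\tau\ell$, and hence the upper bound on the gap.

Put $I(\theta)=\int_0^\theta U$. Then
\begin{equation}\label{eq:profile}
\big|P(\theta)-P(0)-\tau(I(\theta)-\theta/m)\big|\le2\tau^2m\le2\nu\tau.
\end{equation}
The function $I$ is nondecreasing. It is within $\nu$ of $\theta$ for $|\theta|\le3/4$, and within $\nu$ of $\sgn\theta$ for $5/4\le|\theta|\le m$.

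By \eqref{eq:profile}, up to a constant and an error of at most $2\nu\tau\ell$, the payoff $F_i$ equals
\[
\tau\sum_{0<z<\ell,\ z\text{ odd}}\ \int_{\theta-i-z}^{\theta-i+z}U.
\]
The sum is at least $(2-\nu)(\ell/2-1)$ for $i=i_0$. It is at most $\ell/2+4+\nu\ell/2$ if $|i-\theta|\ge\ell/2$. For such $i$ we get $F_{i_0}-F_i\ge\tau\ell/4$. These are at least half of the role's strategies, and the $F_i$ of each role sum to zero. Hence $\max_iF_i\ge\tau\ell/8$ for each role, which is the lower bound on the gap.

For $|j-\theta|\le\ell/2$, equations \eqref{eq:increment} and \eqref{eq:profile} give
\begin{equation}\label{eq:slope}
|F_{j+1}-F_{j-1}-2\tau I(\theta-j)|\le9\nu\tau.
\end{equation}
Write $d=\min\{|i-\theta|,\ell\}$. Summing \eqref{eq:slope} for nearby $i$, and using the previous paragraph for distant $i$, we find that
\[
F_{i_0}-F_i\ge c\tau d\qquad\text{whenever }|i-\theta|\ge9/8.
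\]

A single draw $j$ contributes $\xi=a(i-j)-a(i_0-j)$ to $X_i-X_{i_0}$. We have $|\xi|\le2$, and $\xi\ne0$ for at most $Cd$ values of $j$. Thus $\E\xi\le-c\tau d$ and $\E\xi^2\le Cd/m$. Let $\lambda$ be a small absolute multiple of $\tau m$. Then
\[
\E e^{\lambda(X_i-X_{i_0})}\le\exp\big(k\lambda\E\xi+k\lambda^2\E\xi^2\big)\le e^{-c\sigma^2d}.
\]
Summing over $i$ and using $m\le\sigma^4\ell$ gives \eqref{eq:mgf}, with a smaller $c$.
\end{proof}

In particular, for large $\Gamma$,
\begin{equation}\label{eq:leak}
\int_{9/8\le|\theta|\le m}\widetilde U\le\nu,\qquad\text{and hence}\qquad\int_{-7/8}^{7/8}(1-\widetilde U)\le\nu.
\end{equation}

\subsection{The Delay}

For each strategy $j$, apply Lemma~\ref{lem:sample} to the role that plays against $j$, and define
\[
\pi_j=D_j^{k+1}-\sum_i\rho_ia(i-j)=\E\big[M(N^k+e_j)-M(N^k)-a(b(N^k)-j)\big].
\]
The expression in brackets is nonnegative. It is what a player gains against the enlarged sample by revising her choice after one more observation of $j$. Let $\langle\cdot\rangle$ denote the average over a period of the path.

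\begin{lemma}\label{lem:pump}
If $\sigma=\Gamma^{1/2}$, then $\langle u\cdot\pi\rangle\ge\frac1{8\sigma}\sqrt{m/k}$.
\end{lemma}

\begin{proof}
By symmetry and nonnegativity,
\[
\langle u\cdot\pi\rangle=\int_{-m}^mU\pi_0\,d\theta\ge\int_{-1/2}^{1/2}U\pi_0\,d\theta.
\]
Let $|\theta|\le1/2$, and consider the sample of the odd role. Put
\[
Y=X_1-X_{-1}=2N_0-N_\ell-N_{-\ell}.
\]
Suppose that all best replies lie in $\{-1,1\}$ and that $Y\in\{-1,0\}$. Then the bracket in the definition of $\pi_0$, averaged over tie breaking, is at least $1$.

We use the inequality of Kolmogorov and \citet{Rogozin} in the following form. If $k$ i.i.d.\ integer variables have no atom larger than $1-r$, their sum has no atom larger than $C/\sqrt{kr}$. Thus the atoms of $Y$ are at most $C\sqrt{m/k}$. This remains true after tilting the sample by $e^{\lambda(X_i-X_{i_0})}$, since the tilt keeps the draws i.i.d.\ and changes their probabilities by bounded factors. Therefore
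\[
\Prob(Y\in\{-1,0\},\ X_i\ge X_{i_0})\le C\sqrt{m/k}\ \E e^{\lambda(X_i-X_{i_0})}.
\]
Summing over odd $i\ne\pm1$ with \eqref{eq:mgf}, we get
\begin{equation}\label{eq:pi}
\pi_0\ge\Prob(Y\in\{-1,0\})-Ce^{-c\sigma^2}\sqrt{m/k}.
\end{equation}

Let $\varphi(\theta)$ be the probability that the analogue of $Y$ for a sample of size $k+1$ is positive. By \eqref{eq:slope}, that variable has mean at most $-k\tau/2$ at $\theta=-1/2$ and at least $k\tau/2$ at $\theta=1/2$. Its variance is at most $Ck/m$. Chebyshev's inequality gives
\[
\varphi(1/2)-\varphi(-1/2)\ge1-C/\sigma^2\ge1/2.
\]
On the other hand, \eqref{eq:deriv} gives
\begin{align*}
\varphi'&=(k+1)\big[p_0'\,\Prob(Y\in\{-1,0\})-(p_\ell'+p_{-\ell}')\,\Prob(Y=1)\big]\\
&\le2k\tau\Big[U\,\Prob(Y\in\{-1,0\})+\frac Cm\sqrt{m/k}\Big].
\end{align*}
Integrate this over $[-1/2,1/2]$, and use \eqref{eq:pi} and $1/(k\tau)=\sigma^{-1}\sqrt{m/k}$. The result is
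\[
\langle u\cdot\pi\rangle\ge\Big(\frac1{4\sigma}-\frac Cm-Ce^{-c\sigma^2}\Big)\sqrt{m/k}.
\]
The lemma follows for large $\Gamma$ and $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wave}}

\noindent\textit{Step 1. A fixed point with a correction.}
By \eqref{eq:leak}, $\int_{-m}^0\widetilde U$ is within $1/8+\nu$ of $1$. The corresponding integrals of $U_+$ and $U_-$ are $3/4$ and $5/4$. So there is a unique $\alpha\in(-1,1)$ for which
\[
\widehat U=(1-|\alpha|)\widetilde U+|\alpha|\,U_{\sgn\alpha}
\]
satisfies $\int_{-m}^0\widehat U=1$. By \eqref{eq:leak}, $\widehat U\in\mathcal U$. Let $\widehat\sigma$ be the point of $[\Gamma^{1/2},\Gamma^3]$ nearest to $\sigma-\alpha$.

If $U$ converges weak-$*$ and $\sigma$ converges, then $P$ and $\widetilde U$ converge uniformly. Hence $(U,\sigma)\mapsto(\widehat U,\widehat\sigma)$ is continuous. By the Schauder--Tychonoff theorem it has a fixed point. We show that $\alpha=0$ there. This is immediate if $\sigma$ is interior, so it suffices to exclude the two endpoints.

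\medskip\noindent\textit{Step 2. The sign of the correction.}
At the fixed point, put
\[
\Xi=\Big\langle\sum_{i,j}\rho_i\,a(i-j)\,u_j\Big\rangle.
\]
By antisymmetry, the part $(1-|\alpha|)\rho$ of $u$ contributes nothing. If $\alpha>0$, then \eqref{eq:leak} gives
\[
\Xi\ge\alpha\Big(\int_{-9/8}^{1/4}\widetilde U-\int_{1/4}^{9/8}\widetilde U-\nu\Big)\ge\alpha\Big(\frac14-2\nu\Big)>0.
\]
In the same way, $\alpha<0$ implies $\Xi<0$. So $\Xi$ has the sign of $\alpha$.

\medskip\noindent\textit{Step 3. The upper endpoint.}
Sum \eqref{eq:energy} over the roles and average over a period. As $p_j\ge1/(2m)$, this gives
\[
\langle\gap\rangle\le\Xi+8\sqrt{m/k}.
\]
If $\sigma=\Gamma^3$, Lemma~\ref{lem:local} gives $\gap\ge\frac\Gamma4\sqrt{m/k}$. Thus $\Xi>0$ and $\alpha>0$. But then $\widehat\sigma<\sigma$, a contradiction.

\medskip\noindent\textit{Step 4. The lower endpoint.}
Average the identity $\dot\Phi_{k+1}=(u-q)\cdot D^{k+1}$ in the same way. With Lemma~\ref{lem:sample}(b), this gives
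\[
\Xi\le\langle\gap\rangle+2\omega_k-\langle u\cdot\pi\rangle.
\]
If $\sigma=\Gamma^{1/2}$, Lemmas~\ref{lem:local} and~\ref{lem:pump} bound the right side by
\[
\Big(8\Gamma^{-3/2}+2\sqrt{2\log m/m}-\tfrac18\Gamma^{-1/2}\Big)\sqrt{m/k}<0.
\]
Thus $\alpha<0$ and $\widehat\sigma>\sigma$, again a contradiction.

\medskip
We conclude that $\alpha=0$, so $u=\rho$ and the path solves \eqref{eq:mean} with $\varepsilon=0$. It is nonconstant because $U$ is. By Lemma~\ref{lem:local}, its gap is always at least $\frac14\Gamma^{-3/2}\sqrt{m/k}$. \qed

\section{Proof of Proposition~\ref{prop:universal}}

We use the random tournament argument of \citet{Erdos}. Fill an $n\times n$ matrix $\Sigma$ with independent uniform signs. Require that for any $k$ columns some row is positive on all of them, and that for any $k$ rows some column is negative on all of them. This fails with probability at most $2n^k(1-2^{-k})^n$, which is below $1$ for some $n=O(k^22^k)$. Fix such a matrix and put $T=\{1,\dots,n\}$.

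Normalize the payoffs of $G$ to lie in $[0,1]$. When $(s,r)$ meets $(s',r')$, let role 1 receive from role 2 the amount
\[
\begin{cases}
k+A_1(s,s')&\text{if }\Sigma_{rr'}=1,\\
-k-A_2(s',s)&\text{if }\Sigma_{rr'}=-1.
\end{cases}
\]
Division by $k+1$ puts these payoffs in $[-1,1]$ without changing best replies.

Against any sample, a player has an element of $T$ that wins all $k$ sign comparisons. It earns a total of at least $k^2$, while an element that loses a comparison earns at most $(k-1)(k+1)-k$. With a winning element, her total is $k^2$ plus her total in $G$. The set of best replies is therefore the product of the best replies in $G$ and the winning elements of $T$. Uniform tie breaking and uniform mistakes project to their counterparts in $G$, and so does the update \eqref{eq:rws}.

If best replies in $G$ are unique, the first coordinate of each best reply is determined by finitely many strict inequalities. These survive small changes of the payoffs. \qed

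\end{document}
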